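# Minimax Estimation of Weakly Sparse Vector Autoregressions: The Exact Role of the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Lu and Liu bounded the error in estimating a weakly sparse transition matrix $A$ of a stationary vector autoregression, in the entrywise and matrix $L_1$ norms. Their bounds grow with $\tau=1/(1-\|A\|_2)$ and with the $L_1$ norm of the inverse covariance matrix. We determine the minimax rates of this problem in high dimensions, including the dependence on $\tau$. Suppose that the noise covariance is well conditioned and that each column of $A$ satisfies $\sum_i|A_{ij}|^q\le s$ with $0<q<1$. With $\lambda\asymp(\log d/T)^{1/2}$, the rates are $\lambda+s\tau^{q/2}\lambda^{2-q}$ entrywise and $s\{\lambda+(s\tau^q)^{1/(2-q)}\lambda^2\}^{1-q}$ in the $L_1$ norm. No sparsity or $L_1$ bound on the inverse covariance is needed. Temporal dependence is thus harmless up to a threshold, which differs between the two norms, and has a polynomial cost beyond it. The lower bounds hold even when the noise covariance is known to be the identity. The optimal estimator is combinatorial. We also give a linear program that improves the original bounds under the original hypotheses.

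## 1 Introduction

Vector autoregressive (VAR) models are a standard description of interacting time series in economics, finance and brain imaging. In these applications the number of series $d$ often exceeds the length $T$ of the record. We study the stationary Gaussian model

$$X_t=A^{\mathrm T}X_{t-1}+Z_t,\qquad Z_t\sim N_d(0,\Psi),\tag{1.1}$$

and estimate $A$ from $X_1,\dots,X_T$. Write $\Sigma$ for the covariance matrix of $X_t$, and put $n=T-1$ and $\lambda=(\log d/n)^{1/2}$.

Han, Lu and Liu (2015), henceforth HLL, assumed that $\max_j\sum_i|A_{ij}|^q\le s$, $\|A\|_1\le M$ and $\|A\|_2=1-1/\tau$. Their main theorem (Theorem 4.1 of the arXiv version) concerns a linear program built on the Yule–Walker equation. It gives entrywise error at most $\Delta_0$ and $L_1$ error at most $4s\Delta_0^{1-q}$, where

$$\Delta_0\asymp\|\Sigma^{-1}\|_1\|\Sigma\|_2\,\frac{\max_j\Sigma_{jj}}{\min_j\Sigma_{jj}}\,\tau(M+1)\lambda .\tag{1.2}$$

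They argued that $\|A\|_2$ governs how accurately $A$ can be estimated. Since $\Sigma$ can itself be of size $\tau$, the bound (1.2) can grow like $\tau^3$.

Later work has followed three lines. The first studies regularized estimators. Basu and Michailidis (2015) and Kock and Callot (2015) analyzed the lasso under exact sparsity, and Masini et al. (2022) treated weak sparsity. For fixed $\tau$, the lasso's Euclidean error yields an entrywise bound of order $(s\lambda^{2-q})^{1/2}$. The entrywise bounds for Dantzig-type estimators in Wu and Wu (2016), Krampe and Paparoditis (2020) and Wang and Tsay (2023) retain the factor $\|\Sigma^{-1}\|_1$. Wang and Tsay also proved minimax lower bounds, aimed at the effect of heavy tails.

The second line concerns single coefficients. Deshpande et al. (2023) debiased the lasso in VAR models using an approximate inverse of $\Sigma$ whose rows have bounded $L_1$ norm. For independent data, Ren et al. (2015) and Cai and Guo (2017) showed that an error of order $s\log d/n$ is unavoidable.

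The third line shows that slow mixing need not hurt. See Simchowitz et al. (2018) for low dimensions and Ziemann et al. (2023) for exactly sparse autoregressions.

To our knowledge, none of these works decides whether the dependence on $\tau$ in (1.2) is real. We settle this by proving matching upper and lower bounds. Take $0<q<1$, a well conditioned $\Psi$, and $M\ge s$, so that the $L_1$ constraint is inactive. Under the scaling conditions of §4, the minimax rates are

$$\lambda+s\,\tau^{q/2}\lambda^{2-q}\quad\text{in }\|\cdot\|_{\max},\qquad\quad s\big\{\lambda+(s\tau^{q})^{1/(2-q)}\lambda^{2}\big\}^{1-q}\quad\text{in }\|\cdot\|_1 .$$

The theorems cover every $M\ge1$. They have three consequences. (i) The leading terms contain none of $\tau$, $M$ and $\|\Sigma^{-1}\|_1$. (ii) Under weak sparsity, no estimator can have an error bound free of $\tau$. (iii) The usual conversion of an entrywise error $\delta$ into an $L_1$ error $s\delta^{1-q}$ is not sharp, because the two norms start to deteriorate at different values of $\tau$.

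We fix notation in §2, define the estimators in §3 and state the results in §4. Limitations are discussed in §5. The proofs are in the appendices.

## 2 Background

For a matrix $B$, let $\|B\|_1$ be the largest $L_1$ norm of a column, $\|B\|_2$ the spectral norm, $\|B\|_{\mathsf F}$ the Frobenius norm and $\|B\|_{\max}$ the largest absolute entry. For a vector $v$, let $\|v\|_0$ be the size of its support and $v_J$ its restriction to $J$. The indicator vector of $J$ is $1_J$. We use $0^0=0$. The letter $C$ denotes absolute constants, and $d\ge8$ throughout.

In (1.1), $A$ has spectral radius below one, and $Z_t$ is independent of $\mathcal F_{t-1}$, where $\mathcal F_t=\sigma(X_u:u\le t)$. If $a_j$ is the $j$th column of $A$, then $X_{t+1,j}=a_j^{\mathrm T}X_t+Z_{t+1,j}$. We have $\mathrm{Cov}(X_t,X_{t+i})=\Sigma A^i$ for $i\ge0$. Given $\mathcal F_{t-h}$, the vector $X_t$ is Gaussian with covariance

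$$\Gamma_h=\Sigma-(A^h)^{\mathrm T}\Sigma A^h,\qquad\Gamma_1=\Psi .$$

Put $S=n^{-1}\sum_{t=1}^nX_tX_t^{\mathrm T}$ and $\|v\|_S^2=v^{\mathrm T}Sv$.

For $0\le q<1$, the class of HLL is

$$\mathcal M(q,s,M)=\Big\{A:\ \max_j\sum_i|A_{ij}|^q\le s,\ \ \|A\|_1\le M\Big\}.$$

For $s,\tau\ge2$ and $M,\kappa\ge1$, our parameter space is

$$\Theta=\big\{(A,\Psi):\ A\in\mathcal M(q,s,M),\ \ \|A\|_2\le1-1/\tau,\ \ I\preceq\Psi\preceq\kappa I\big\}.$$

The matrix $\Psi$ is unknown and may be dense. On $\Theta$ we have $\|\Sigma\|_2\le\kappa\tau$, because $\Sigma=\sum_{i\ge0}(A^i)^{\mathrm T}\Psi A^i$.

Three derived quantities appear throughout:

$$\eta=\frac{\lambda}{\sqrt\tau},\qquad k=\min\Big(\frac{s}{\eta^{q}},\frac M\eta\Big),\qquad\varepsilon=k\lambda^2=\min\big(s\tau^{q/2}\lambda^{2-q},\,M\tau^{1/2}\lambda\big).\tag{2.1}$$

Informally, $\eta$ is the smallest detectable coefficient on a regressor of variance $\tau$. A column can hold about $k$ such coefficients, and together they can explain a variance of order $\varepsilon$.

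## 3 Methods and Algorithms

For any $\mathcal F_t$-measurable weights $w_t$,

$$\frac1n\sum_{t=1}^nw_tX_{t+1,j}=\Big(\frac1n\sum_{t=1}^nw_tX_t\Big)^{\mathrm T}a_j+\frac1n\sum_{t=1}^nw_tZ_{t+1,j},$$

and the last sum is a martingale. The Yule–Walker equation takes $w_t=X_{ti}$. We instead choose weights that steer $n^{-1}\sum_tw_tX_t$ towards a given unit vector $u$, so that no matrix has to be inverted.

Fix $b>0$, an integer $h\ge1$, a finite set $\mathcal G=-\mathcal G\subset\mathbb R^d$, and numbers $\omega(v)=\omega(-v)>0$ with $\sum_{v\in\mathcal G}\omega(v)\le1$. Put

$$\ell_t(v)=w_tX_t^{\mathrm T}v-u^{\mathrm T}v-100b^2(X_t^{\mathrm T}v)^2-3(u^{\mathrm T}v)^2$$

for $t\ge1$, and $\ell_t=0$ for $t\le0$. For $t=1,\dots,n$ in turn, choose $w_t=w_t(u)\in\{-b,b\}$ to minimize

$$\Phi_t=\sum_{v\in\mathcal G}\omega(v)\exp\{\ell_t(v)+\ell_{t-h}(v)+\ell_{t-2h}(v)+\cdots\}.\tag{3.1}$$

Here and below, ties are broken by a fixed measurable rule.

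The ingredients of this rule are known. Predictable weights for debiasing come from Deshpande et al. (2018, 2023). Choosing signs by an exponential potential goes back to Spencer (1977). Quadratic corrections in the exponent are familiar from second-order regret bounds (Cesa-Bianchi et al., 2007).

**The minimax estimator.** Take $h=1$, $b=\sqrt2$ and

$$\mathcal G=\eta\mathbb Z^d\cap[-4,4]^d,\qquad\Lambda(v)=\sum_{l:v_l\ne0}\log\frac{4dv_l^2}{\eta^2},\qquad\omega(v)=e^{-1-\Lambda(v)}.$$

This choice is admissible, since $\sum_ve^{-\Lambda(v)}\le\{1+\pi^2/(12d)\}^d\le e$. Let

$$\mathcal U=\big\{z/\|z\|_2:\ z\in\{0,\pm1\}^d,\ 1\le\|z\|_0\le\lambda^{-2}\big\},$$

$$\mathcal B=\Big\{v:\ \sum_i|v_i|^q\le s,\ \|v\|_1\le M,\ \|v\|_2\le1\Big\}.$$

For each column $j$, compute

$$\widetilde a_j=\operatorname*{argmin}_{v\in\mathcal G\cap[-2,2]^d}\ \sum_{t=1}^n(X_{t+1,j}-v^{\mathrm T}X_t)^2+5\kappa\Lambda(v),\tag{3.2}$$

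$$\widehat f_j(u)=u^{\mathrm T}\widetilde a_j+\frac1n\sum_{t=1}^nw_t(u)\,(X_{t+1,j}-\widetilde a_j^{\mathrm T}X_t)\qquad(u\in\mathcal U),\tag{3.3}$$

$$\widehat a_j=\operatorname*{argmin}_{v\in\mathcal B}\ \max_{u\in\mathcal U}\ \frac{|\widehat f_j(u)-u^{\mathrm T}v|}{\varepsilon+\lambda\|u\|_0^{1/2}}.\tag{3.4}$$

Set $\widehat A=(\widehat a_1,\dots,\widehat a_d)$. Step (3.2) is a minimum complexity estimator in the sense of Barron and Cover (1991). Step (3.3) is a one-step correction as in Zhang and Zhang (2014). Correcting along all sparse sign directions, and not only along the coordinate axes, is what gives the sharp $L_1$ rate.

**A linear program.** Given tuning values $h$, $\gamma>0$, $\psi>0$ and $\bar S\ge\gamma$, take

$$b=(2/\gamma)^{1/2},\qquad\eta_0=\frac{\lambda}{5b}\Big(\frac h{\bar S}\Big)^{1/2},\qquad\mathcal G=\{\pm\eta_0e_1,\dots,\pm\eta_0e_d\},\qquad\omega\equiv\frac1{2d}.$$

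Let $W_t=(w_t(e_1),\dots,w_t(e_d))^{\mathrm T}$, $G=n^{-1}\sum_tW_tX_t^{\mathrm T}$ and $G_1=n^{-1}\sum_tW_tX_{t+1}^{\mathrm T}$. Forming these matrices takes $O(nd^2)$ operations. With $\lambda_0=3b\psi^{1/2}\lambda$, the $j$th column of $\widehat A^{\mathrm{LP}}$ solves

$$\min\|v\|_1\quad\text{subject to}\quad\|Gv-G_1e_j\|_\infty\le\lambda_0,\tag{3.5}$$

and is set to zero if this is infeasible. This is the program of HLL with $G,G_1$ in place of the sample autocovariances.

## 4 Theoretical Properties

With $\varepsilon$ as in (2.1), define

$$\delta_{\max}=\lambda+\varepsilon,\qquad\delta_1=\min\Big[M,\ s\big\{\lambda+(\varepsilon^2/s)^{1/(2-q)}\big\}^{1-q}\Big].$$

**Theorem 4.1.** *Suppose that $n\ge\min(\tau,\log^2d)\log d$, and let $K=1+\min\{1/q,\log(n\tau)\}/\log d$. For every $(A,\Psi)\in\Theta$, with probability at least $1-5/d$,*

$$\|\widehat A-A\|_{\max}\le C\kappa K\,\delta_{\max},\qquad\|\widehat A-A\|_1\le C\kappa K\,\delta_1 .$$

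For $q>0$ we have $K\le1+1/q$, whatever the value of $\tau$. For $q=0$, $K$ is bounded when $n\tau$ is at most polynomial in $d$. The next theorem shows that neither rate can be improved.

**Theorem 4.2.** *For every $\nu\in(0,1)$ there are $c_\nu>0$ and $d_\nu$ with the following property. Suppose that $d\ge d_\nu$, $\varepsilon\le1$ and $k^2\min(\tau,n)\le d^{1-\nu}$. Then every estimator $\bar A$ satisfies*

$$\sup_{A:(A,I)\in\Theta}\mathbb P\big(\|\bar A-A\|_{\max}\ge c_\nu\delta_{\max}\big)\ge\frac13,\qquad\sup_{A:(A,I)\in\Theta}\mathbb P\big(\|\bar A-A\|_1\ge c_\nu\delta_1\big)\ge\frac13 .$$

At $\varepsilon=1$ the entrywise error is already bounded away from zero, so $\varepsilon\le1$ is the range of interest. In this range $k\le n$. The last hypothesis therefore holds with $\nu=1/4$ for all $s$, $M$ and $\tau$ as soon as $d\ge n^4$. Two examples illustrate the rates.

**Example 4.3.** Fix $0<q<1$, $\kappa$ and $s=M$, and let $n^4\le d\le\exp(n^{1/3})$. The minimax rates pass through three regimes.

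| Range of $\tau$ | Entrywise rate | $L_1$ rate |
|---|---|---|
| $\tau\lesssim\lambda^{-(2-2q)/q}$ | $\lambda$ | $\lambda^{1-q}$ |
| $\lambda^{-(2-2q)/q}\lesssim\tau\lesssim\lambda^{-(2-q)/q}$ | $\tau^{q/2}\lambda^{2-q}$ | $\lambda^{1-q}$ |
| $\lambda^{-(2-q)/q}\lesssim\tau\lesssim\lambda^{-(4-2q)/q}$ | $\tau^{q/2}\lambda^{2-q}$ | $(\tau^{q/(2-q)}\lambda^2)^{1-q}$ |

For $q=1/2$ the three thresholds are $\lambda^{-2}$, $\lambda^{-3}$ and $\lambda^{-6}$. Consistent estimation is possible for all $\tau=o(\lambda^{-6})$ and fails at order $\lambda^{-6}$. By contrast, (1.2) cannot tend to zero unless $\tau=o(\lambda^{-1})$.

**Example 4.4.** Let $q=0$, $M\ge s$ and $s\lambda^2\le1$. Then $\delta_{\max}=\lambda+s\lambda^2$ and $\delta_1\asymp s\lambda$, and $\tau$ enters only through the logarithm in $K$. This agrees with the literature on learning without mixing. The polynomial cost in Example 4.3 is caused by the many small coefficients that weak sparsity allows.

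The entrywise bound gives a guarantee for Granger causality that does not require exact sparsity.

**Corollary 4.5.** *In the setting of Theorem 4.1, let $\bar\delta=C\kappa K\delta_{\max}$ be its entrywise bound. Obtain $\check A$ from $\widehat A$ by setting to zero all entries of modulus at most $\bar\delta$. With probability at least $1-5/d$, we have $\operatorname{sign}(\check A_{ij})=\operatorname{sign}(A_{ij})$ for all $(i,j)$ such that $A_{ij}=0$ or $|A_{ij}|>2\bar\delta$.*

We turn to the linear program. It does not need $\Psi$ to be well conditioned or even invertible.

**Theorem 4.6.** *Let $A\in\mathcal M(q,s,M)$ in the stationary model (1.1). Suppose that $\Gamma_h\succeq\gamma I$ and $\max_j\Psi_{jj}\le\psi$, and put $\mu=41b(h\bar S)^{1/2}\lambda$. With probability at least $1-2/d-\mathbb P(\max_lS_{ll}>\bar S)$, the error $E=\widehat A^{\mathrm{LP}}-A$ satisfies*

$$\|E\|_{\max}\le2\lambda_0+2\mu M,\qquad\|E\|_1\le\min\big(2M,\ 4s\|E\|_{\max}^{1-q}\big),$$

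*and also $\|E\|_{\max}\le4\lambda_0$ if $8s\mu\le(4\lambda_0)^q$.*

*In particular, suppose only that $A\in\mathcal M(q,s,M)$, $\|A\|_2=1-1/\tau<1$, and $\Sigma$ has finite condition number $\chi$. For suitable tuning values, with probability at least $1-3/d$, the $L_1$ bound above holds and*

$$\|E\|_{\max}\le C(M+1)\big\{\tau\chi\log(2\chi)\,(1+\tau\lambda^2)\big\}^{1/2}\lambda .\tag{4.1}$$

Under the hypotheses of HLL we have $\lambda\le1$, and always $\chi\le\|\Sigma\|_2\|\Sigma^{-1}\|_1$. Hence (4.1) never exceeds a constant multiple of (1.2). When $n\ge\tau\log d$, it replaces $\tau\|\Sigma\|_2\|\Sigma^{-1}\|_1$ by $\{\tau\chi\log(2\chi)\}^{1/2}$.

On $\Theta$ with $n\ge\tau\log d$, Lemma A.1 allows the choice $h=\gamma=1$, $\psi=\kappa$ and $\bar S=18\kappa\tau$. The linear program then attains the rate $\delta_{\max}$ whenever $\varepsilon=M\tau^{1/2}\lambda$. It attains both minimax rates whenever $s\tau^{1/2}\lambda^{1-q}$ is below a constant depending on $\kappa$.

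## 5 Discussions

Theorems 4.1 and 4.2 confirm the thesis of HLL that $\|A\|_2$ affects the attainable accuracy. The lower bound also identifies a mechanism. A nearly isometric system accumulates noise into many regressors of large variance. Undetectably small coefficients on these regressors then act as an unobserved confounder for the other coefficients.

Several questions remain open. The estimator (3.2)–(3.4) uses the parameters of $\Theta$ and does not run in polynomial time. We do not know whether an efficient method attains the minimax rates in every regime. We have not optimized the dependence on $\kappa$, or the factor $K$ at $q=0$. The rates may be smaller when $d$ is below the range of Theorem 4.2, and we have treated only lag one.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

We begin with two lemmas. The first controls weighted sums of sample variances.

**Lemma A.1.** *Let $\|A\|_2\le1-1/\tau$, and fix $p_1,\dots,p_d\in[0,1]$. With probability at least $1-d^{-2}$,*

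$$\sum_lp_lS_{ll}\le2\sum_lp_l\Sigma_{ll}+8\|\Sigma\|_2\min(1,2\tau/n)\log d .$$

*Proof.* The left side is $\|g\|_2^2$ for the centered Gaussian vector $g=((p_l/n)^{1/2}X_{tl})_{t,l}$. The covariance of $g$ has spectral norm at most

$$\frac1n\max_t\sum_{t'=1}^n\|\Sigma\|_2\|A\|_2^{|t-t'|}\le\|\Sigma\|_2\min(1,2\tau/n)=:\sigma^2 .$$

Gaussian concentration gives $\mathbb P\{\|g\|_2>(\mathbb E\|g\|_2^2)^{1/2}+\sigma x\}\le e^{-x^2/2}$. Take $x=2(\log d)^{1/2}$ and square. $\square$

The second lemma bounds the linear form $B_u(v)=n^{-1}\sum_tw_t(u)X_t^{\mathrm T}v-u^{\mathrm T}v$. The bound involves no mixing parameter and no upper bound on $\Sigma$.

**Lemma A.2.** *Let $\Gamma_h\succeq\gamma I$, $b^2=2/\gamma$, $\|u\|_2=1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $v\in\mathcal G$,*

$$|B_u(v)|\le100b^2\|v\|_S^2+3(u^{\mathrm T}v)^2+\frac hn\log\frac1{\alpha\,\omega(v)} .$$

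*Moreover, $n^{-1}\sum_tw_t(u)Z_{t+1,j}\sim N(0,b^2\Psi_{jj}/n)$ for every $j$.*

*Proof.* Condition on $\mathcal F_{t-h}$, and write $X_t=\bar x+g$ with $g\sim N(0,\Gamma_h)$. The variable $y=u^{\mathrm T}\Gamma_h^{-1}g$ has variance $\sigma^2\le1/\gamma$, and $\mathbb E(g\mid y)=uy/\sigma^2$. Let $\zeta$ be an independent random sign with mean $\sigma(\pi/2)^{1/2}/b$, which is less than one. Then $w^*=b\zeta\operatorname{sign}(y)\in\{-b,b\}$ satisfies

$$\mathbb E(w^*X_t\mid\mathcal F_{t-h})=b\,\mathbb E\zeta\cdot u\,\mathbb E|y|/\sigma^2=u .$$

For fixed $v$, the variable $Y=w^*X_t^{\mathrm T}v$ has conditional mean $u^{\mathrm T}v$. Its modulus is that of a Gaussian variable, so conditionally $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Lemma B.1, the choice $w_t=w^*$ would give $\mathbb E(e^{\ell_t(v)}\mid\mathcal F_{t-h})\le1$.

The actual $w_t$ makes $\Phi_t$ no larger than $w^*$ does, and $\ell_{t-h},\ell_{t-2h},\dots$ are $\mathcal F_{t-h}$-measurable. Hence $\mathbb E(\Phi_t\mid\mathcal F_{t-h})\le\Phi_{t-h}$. Since $\Phi_t\le1$ for $t\le0$, we get $\mathbb E\Phi_t\le1$ for all $t\le n$. By convexity of the exponential,

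$$\sum_v\omega(v)\exp\Big\{\frac1h\sum_{t=1}^n\ell_t(v)\Big\}\le\frac1h\sum_{t=n-h+1}^n\Phi_t .$$

By Markov's inequality, the left side is at most $1/\alpha$ with probability at least $1-\alpha$. Keeping only the term $v$, or only the term $-v$, gives the first claim.

For the second claim, the conditional law of $w_tZ_{t+1,j}$ given $\mathcal F_t$ is always $N(0,b^2\Psi_{jj})$. These variables are therefore independent with that law. $\square$

*Proof of Theorem 4.1.* The hypothesis gives $\eta\le\lambda\le1$. Put $D=\kappa K\delta_{\max}$. The main task is to show that, with probability at least $1-5/d$,

$$\|(\widehat a_j-a_j)_J\|_1\le C\kappa K\big(\varepsilon|J|^{1/2}+\lambda|J|\big)\quad\text{for all }j\text{ and all }J\subset\{1,\dots,d\}.\tag{A.1}$$

Both $\widehat a_j$ and $a_j$ lie in $\mathcal B$, so the left side is at most $2|J|^{1/2}$. Thus (A.1) is trivial if $D>1/92$ or $|J|>\lambda^{-2}$, and we exclude these cases.

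*Step 1: random rounding.* We use Maurey's device (Pisier, 1981). Fix a column $a=a_j$. Let $\xi$ have independent coordinates, with $\xi_l$ supported on the two multiples of $\eta$ adjacent to $a_l$ and $\mathbb E\xi_l=a_l$. Then $\xi\in\mathcal G\cap[-2,2]^d$. Write $\mathbb E_\xi$ for the average over $\xi$ with the data held fixed. With $p_l=\min(1,|a_l|/\eta)$,

$$\mathbb P(\xi_l\ne0)=p_l,\qquad\operatorname{Var}\xi_l\le\eta^2p_l,\qquad\sum_lp_l\le k .$$

Since $|\xi_l|/\eta\le2\max(1,|a_l|/\eta)$,

$$\mathbb E_\xi\Lambda(\xi)\le k\log(16d)+2\sum_l\log_+(|a_l|/\eta).$$

For $q>0$ the last sum is at most $k/q$, because $\log_+x\le\min(x^q/q,x)$. It is also at most $k\log(n\tau)$, because at most $k$ terms are nonzero and $1/\eta\le n\tau$. Hence

$$\mathbb E_\xi\Lambda(\xi)/n\le3K\varepsilon.\tag{A.2}$$

Next apply Lemma A.1 to each column, using $\eta^2\|\Sigma\|_2\le\kappa\lambda^2$. With probability at least $1-1/d$, for every column,

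$$\mathbb E_\xi\|\xi-a\|_S^2\le\eta^2\sum_lp_lS_{ll}\le2\kappa\varepsilon+8\kappa\lambda^2\min(\log d,2\tau\lambda^2)\le16D.\tag{A.3}$$

The last step uses the hypothesis on $n$, which says that $\lambda\log d\le1$ or $\tau\lambda^2\le1$.

*Step 2: the pilot estimator.* For fixed $z\in\mathbb R^d$, successive conditioning shows that both

$$\exp\Big\{\frac1{2\kappa}\sum_tZ_{t+1,j}X_t^{\mathrm T}z-\frac n{8\kappa}\|z\|_S^2\Big\}\qquad\text{and}\qquad(1+\|z\|_2^2)^{n/2}\exp\Big(-\frac n2\|z\|_S^2\Big)$$

have expectation at most one. The first uses $\Psi_{jj}\le\kappa$. The second uses $\Psi\succeq I$ and the fact that $\mathbb Ee^{-Y^2/2}\le(1+\operatorname{Var}Y)^{-1/2}$ for a Gaussian $Y$ with any mean.

Apply Markov's inequality with $z=v-a_j$ at level $\omega(v)/d^2$, and take a union bound. With probability at least $1-2/d$, for all $j$ and all $v\in\mathcal G$,

$$\frac2n\sum_tZ_{t+1,j}X_t^{\mathrm T}(v-a_j)\le\frac12\|v-a_j\|_S^2+4\kappa\{3\lambda^2+\Lambda(v)/n\},\tag{A.4}$$

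$$\log(1+\|v-a_j\|_2^2)\le\|v-a_j\|_S^2+2\{3\lambda^2+\Lambda(v)/n\}.\tag{A.5}$$

Write $\widetilde a=\widetilde a_j$ and $\Delta=\widetilde a-a$. Compare the objective (3.2) at $\widetilde a$ with its average at $\xi$. The term linear in $\xi-a$ averages to zero, so (A.2) and (A.3) give

$$\|\Delta\|_S^2-\frac2n\sum_tZ_{t+1,j}X_t^{\mathrm T}\Delta+\frac{5\kappa}n\Lambda(\widetilde a)\le31D .$$

By (A.4),

$$\tfrac12\|\Delta\|_S^2+\kappa\Lambda(\widetilde a)/n\le43D.\tag{A.6}$$

Then (A.5) gives $\log(1+\|\Delta\|_2^2)\le92D\le1$, and so $\|\Delta\|_2^2\le184D$.

*Step 3: the correction.* At most $(2d)^m$ vectors $u\in\mathcal U$ have $\|u\|_0=m$. Apply Lemma A.2 to each of them with $\alpha=d^{-1}(4d)^{-m}$. Also use the Gaussian tail bound for each pair $(u,j)$. With probability at least $1-2/d$, for all $u\in\mathcal U$, $v\in\mathcal G$ and $j$, writing $m=\|u\|_0$,

$$|B_u(v)|\le200\|v\|_S^2+3(u^{\mathrm T}v)^2+4m\lambda^2+\frac{\Lambda(v)}n,\qquad\Big|\frac1n\sum_tw_t(u)Z_{t+1,j}\Big|\le4\lambda(\kappa m)^{1/2}.$$

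The vector $\Delta$ need not lie in $\mathcal G$, but it is the mean of $\widetilde a-\xi\in\mathcal G$. Moreover $\Lambda(v-v')\le\Lambda(v)+\Lambda(v')$, since $|z-z'|\le2|zz'|$ for nonzero integers $z,z'$. By linearity of $B_u$,

$$\begin{aligned}|B_u(\Delta)|&\le\mathbb E_\xi|B_u(\widetilde a-\xi)|\\&\le200(\|\Delta\|_S^2+16D)+3(\|\Delta\|_2^2+\eta^2)+4m\lambda^2+\{\Lambda(\widetilde a)+\mathbb E_\xi\Lambda(\xi)\}/n\\&\le CD+4\lambda m^{1/2}.\end{aligned}$$

Here we used (A.2), (A.3), Step 2 and $m\le\lambda^{-2}$. By (3.3),

$$\widehat f_j(u)-u^{\mathrm T}a=\frac1n\sum_tw_t(u)Z_{t+1,j}-B_u(\Delta).$$

The objective in (3.4) is therefore at most $C\kappa K$ at $v=a$, and hence also at $\widehat a_j$. It follows that $|u^{\mathrm T}(\widehat a_j-a_j)|\le C\kappa K(\varepsilon+\lambda m^{1/2})$ for all $u\in\mathcal U$. Choosing $u$ supported on $J$, with the signs of $\widehat a_j-a_j$, proves (A.1).

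*Step 4: the two norms.* Taking $|J|=1$ in (A.1) gives the entrywise bound. For the $L_1$ bound, let $z=\widehat a_j-a_j$, so that $\sum_i|z_i|^q\le2s$. Put

$$x=\lambda+(\varepsilon^2/s)^{1/(2-q)},\qquad J=\{i:|z_i|>x\}.$$

Then $|J|\le2sx^{-q}$ and $\|z_{J^c}\|_1\le2sx^{1-q}$. Since $\varepsilon\le s^{1/2}x^{1-q/2}$ and $\lambda\le x$, (A.1) gives $\|z_J\|_1\le C\kappa Ksx^{1-q}$. Finally, $\|z\|_1\le2M$. $\square$

### A.2 Proof of Theorem 4.2

Throughout this subsection, the hypotheses of Theorem 4.2 hold, $\Psi=I$, and $d$ is large in terms of $\nu$. These hypotheses imply $\lambda\le1$, $n\ge2$ and $1\le k\le d^{1/2}$. Call $x$ a *lower bound* in a given norm if, for every estimator, there is $(A,I)\in\Theta$ under which the error is at least $x$ with probability at least $1/3$.

The first lemma is the usual packing argument (compare Raskutti et al., 2011).

**Lemma A.3.** *The number $\lambda/16$ is a lower bound in $\|\cdot\|_{\max}$, and $\min(M,s\lambda^{1-q})/32$ is a lower bound in $\|\cdot\|_1$.*

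*Proof.* Let $m=\lfloor\min(s\lambda^{-q},M/\lambda)\rfloor\in[1,k]$. The fraction of $m$-subsets of $\{1,\dots,d-1\}$ sharing at least $m/2$ elements with a given one is at most

$$2^m\{m/(d-1)\}^{m/2}\le d^{-m/8}.$$

Greedy selection thus gives $L\ge d^{m/8}$ subsets with pairwise intersections smaller than $m/2$.

For each selected $J$, let $A_J$ have last column $(\lambda/8)1_J$ and all other columns zero. Since $m\lambda^2\le1$, we have $(A_J,I)\in\Theta$. These matrices are separated by $\lambda/8$ entrywise and by at least $m\lambda/8$ in $\|\cdot\|_1$.

Reveal also the first $d-1$ coordinates of $X_0$. The Kullback–Leibler divergence of each model from the model $A=0$ is then $Tm\lambda^2/128\le(\log L)/8$. By Fano's inequality, any rule for identifying $J$ has average error probability at least $7/8-\log2/\log L\ge1/3$. $\square$

The next lemma produces the dependence on $\tau$. Comparing sparse mixtures by their $\chi^2$ divergence follows Ren et al. (2015) and Cai and Guo (2017). In those works the covariance of the design can be chosen freely. Here it must be generated by a sparse contraction driven by identity noise.

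**Lemma A.4.** *Suppose that $k\ge8$, and let $m_*\in[1,k]$ satisfy $m_*^{1-q/2}\varepsilon^q\le s$ and $m_*^{1/2}\varepsilon\le M$. Then $c_\nu m_*^{1/2}\varepsilon$ is a lower bound in $\|\cdot\|_1$. For $m_*=1$, it is also a lower bound in $\|\cdot\|_{\max}$.*

*Proof. Step 1: delay lines.* Let $\rho=1-1/\tau\ge1/2$ and $r=\rho^2$. Take $H$ blocks of coordinates $R^{(1)},\dots,R^{(H)}\in\mathbb R^N$, with $N=\lfloor d/(2H)\rfloor$, evolving as

$$R^{(l)}_{t+1}=rR^{(l-1)}_t+Z^{(l)}_{t+1}.$$

If $\tau\le n$, take $H=\lceil\tau\rceil+1$ and $R^{(0)}=0$. If $\tau>n$, take $H=n+2$ and close the cycle by $R^{(0)}=R^{(H)}$. In both cases $H\le2\min(\tau,n)$, so

$$N\ge k^2d^\nu/8.\tag{A.7}$$

Put $U=R^{(H-1)}$ and $V=R^{(H)}$. The pair $(U_t,V_{t+1})$ depends only on the noise vectors $Z^{(l)}_{t'}$ with $t'-l=t-H+1$, read modulo $H$ in the cyclic case. Hence these pairs are independent and identically distributed for $t=-1,\dots,n$.

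Every coordinate of $R$ has variance at most $1/(1-r^2)\le\tau$. Also $\mathrm{Cov}(U_t)=\sigma^2I$, where

$$\sigma^2\ge\frac{1-\rho^{4\tau}}{1-\rho^4}\ge\frac\tau5 .$$

*Step 2: the alternatives.* Let $k'=\lfloor k/4\rfloor\ge k/8$, $m=\lceil m_*/16\rceil\le m_*$ and $c_0=(\nu/40)^{1/2}$. For a $k'$-subset $J$ of $\{1,\dots,N\}$, put

$$\beta=c_0\eta1_J,\qquad\phi=\sigma^2\|\beta\|_2^2,\qquad\theta=\frac{r\phi}{1+\phi},\qquad\bar e=m^{-1/2}(1,\dots,1)^{\mathrm T}\in\mathbb R^m .$$

The numbers $\phi$ and $\theta$ do not depend on $J$, and

$$\tau\|\beta\|_2^2=c_0^2k'\lambda^2\le\frac{\varepsilon}{160},\qquad\frac{c_0^2\varepsilon}{320}\le\theta\le\frac{\varepsilon}{160}.\tag{A.8}$$

Add coordinates $x\in\mathbb R^m$ and $y\in\mathbb R$ with

$$x_{t+1}=(\beta^{\mathrm T}U_t)\,\bar e+Z^x_{t+1},\qquad y_{t+1}=\pm\big(\beta^{\mathrm T}V_t-\theta\,\bar e^{\mathrm T}x_t\big)+Z^y_{t+1}.$$

This uses $NH+m+1\le d$ coordinates, and the remaining ones are pure noise. Call the resulting transition matrix $A_{J,\pm}$.

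*Step 3: membership in $\Theta$.* The columns for $R$ have at most one nonzero entry, equal to $r$. The vector $\beta$ has $\sum_i|\beta_i|^q\le s/4$ and $\|\beta\|_1\le M/4$, which settles the columns for $x$. In the column for $y$, the $m$ further entries add at most $m^{1/2}\theta\le M/2$ to the $L_1$ norm. To the sum of $q$th powers they add

$$m^{1-q/2}\theta^q\le(m_*/16)^{1-q/2}\varepsilon^q+1\le s/4+1\le3s/4 .$$

So $A_{J,\pm}\in\mathcal M(q,s,M)$.

The image of a state vector under $A_{J,\pm}^{\mathrm T}$ has squared norm at most

$$(r^2+2\|\beta\|_2^2)\|R\|_2^2+2\theta^2\|x\|_2^2 .$$

By (A.8), $2\|\beta\|_2^2\le1/(4\tau)\le\rho^2-r^2$ and $2\theta^2\le\rho^2$. Hence $\|A_{J,\pm}\|_2\le\rho$.

*Step 4: a common reference law.* Reveal the whole path of $R$ and the pairs $(x_{t+1},y_{t+2})$ for $t=-1,\dots,n$. Apart from the pure noise coordinates, which carry no information, this contains the sample. Let $P_{J,\pm}$ be the law of the revealed data, and let $P_\pm$ be its average over uniformly chosen $J$.

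The choice of $\theta$ gives

$$\mathrm{Cov}(x_{t+1},y_{t+2})=\pm\{r\phi-\theta(1+\phi)\}\bar e=0 .$$

Therefore $(x_{t+1},y_{t+2})\sim N(0,\Omega)$ for a matrix $\Omega\succeq I$ that depends on neither $J$ nor the sign. Let $Q$ be the law under which $R$ is unchanged and the pairs are independent $N(0,\Omega)$ vectors, independent of $R$.

Under $P_{J,\pm}$, the pairs are conditionally independent given $R$, and the conditional law of the $t$th pair depends only on $(U_t,V_{t+1})$. Thus $dP_{J,\pm}/dQ$ is a product over the $n+2$ tuples $(U_t,V_{t+1},x_{t+1},y_{t+2})$. By Step 1, these tuples are independent under $Q$.

*Step 5: the divergence.* Fix the sign, and transform each tuple into the two vectors

$$(U_t/\sigma,\ V_{t+1}-rU_t)\qquad\text{and}\qquad\Omega^{-1/2}(x_{t+1},y_{t+2}).$$

Under $Q$ they are independent standard Gaussian vectors. Under $P_{J,\pm}$ each is standard Gaussian, and their cross-covariance has the form

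$$F_J=(I_2\otimes\beta/\|\beta\|_2)\,F,$$

where $F\in\mathbb R^{2\times(m+1)}$ does not depend on $J$. Consequently $F_J^{\mathrm T}F_{J'}=(|J\cap J'|/k')F^{\mathrm T}F$.

Since $\Omega\succeq I$, the quantity $\|F\|_{\mathsf F}^2$ is at most the total variance of $\mathbb E\{(x_{t+1},y_{t+2})\mid R\}$. That is,

$$\|F\|_{\mathsf F}^2\le\phi+\operatorname{Var}(\beta^{\mathrm T}V_{t+1}-\theta\beta^{\mathrm T}U_t)\le5\tau\|\beta\|_2^2=5c_0^2k'\lambda^2\le\tfrac12 .$$

Now use Lemma B.2, the inequality $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$, and $n+2\le2n$:

$$\mathbb E_Q\Big(\frac{dP_{J,\pm}}{dQ}\frac{dP_{J',\pm}}{dQ}\Big)=\det(I-F_J^{\mathrm T}F_{J'})^{-(n+2)}\le\exp\big(20c_0^2n\lambda^2|J\cap J'|\big)=d^{\nu|J\cap J'|/2}.$$

For independent uniform $J,J'$ and any $z\ge0$,

$$\mathbb E\{(1+z)^{|J\cap J'|}\mid J\}=\sum_{J_0\subset J}z^{|J_0|}\,\mathbb P(J_0\subset J')\le(1+zk'/N)^{k'}.$$

Together with (A.7), this gives $1+\chi^2(P_\pm,Q)\le\exp(d^{-\nu/2})$. For large $d$, the total variation distance between $P_+$ and $P_-$ is thus at most $1/3$. Every test of the sign then errs with probability at least $1/3$ under some $A_{J,\pm}$.

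The coefficients of $x$ in the column for $y$ are $\mp\theta\bar e$. An estimate with $L_1$ error below $\theta m^{1/2}$ would identify the sign. When $m=1$, so would an estimate with entrywise error below $\theta$. The lemma follows from (A.8) and $m\ge m_*/16$. $\square$

*Proof of Theorem 4.2.* Consider first the entrywise norm. If $\varepsilon\le8\lambda$, Lemma A.3 suffices. Otherwise $k>8/\lambda\ge8$, and Lemma A.4 applies with $m_*=1$.

For the $L_1$ norm, put

$$m_*=\min\big\{(s\varepsilon^{-q})^{2/(2-q)},\ (M/\varepsilon)^2\big\}\ge1 .$$

Then $m_*^{1-q/2}\varepsilon^q\le s$ and $m_*^{1/2}\varepsilon=\min\{M,\ s(\varepsilon^2/s)^{(1-q)/(2-q)}\}$. Hence

$$\delta_1\le\min(M,s\lambda^{1-q})+m_*^{1/2}\varepsilon .$$

Lemma A.3 handles the first term. If $\varepsilon\le8\lambda m_*^{1/2}$, then

$$m_*^{1/2}\varepsilon=m_*^{1-q/2}\varepsilon^q\,(\varepsilon m_*^{-1/2})^{1-q}\le8s\lambda^{1-q},$$

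so the second term is at most eight times the first. Otherwise $1\le m_*^{1/2}<k\lambda/8$. This gives $k\ge8$ and $m_*\le k\varepsilon\le k$, so Lemma A.4 handles the second term. $\square$

### A.3 Proofs of the Remaining Results

*Proof of Corollary 4.5.* On the event of Theorem 4.1, $A_{ij}=0$ implies $|\widehat A_{ij}|\le\bar\delta$. If $|A_{ij}|>2\bar\delta$, then $\widehat A_{ij}$ has the sign of $A_{ij}$ and modulus above $\bar\delta$. $\square$

*Proof of Theorem 4.6.* Apply Lemma A.2 to $u=e_1,\dots,e_d$ with $\alpha=d^{-2}$, and use the Gaussian tail bound for the entries of $G_1-GA$. Note that $b^2\bar S\ge2$ and $\log(2d^3)\le4\log d$. With the stated probability,

$$\|G-I\|_{\max}\le102b^2\bar S\eta_0+4h\lambda^2/\eta_0\le\mu,\qquad\|G_1-GA\|_{\max}\le\lambda_0 .$$

On this event each column $a$ of $A$ is feasible in (3.5). The corresponding column $z$ of $E$ thus satisfies $\|a+z\|_1\le\|a\|_1$ and $\|Gz\|_\infty\le2\lambda_0$. Hence $\|z\|_1\le2M$ and

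$$x:=\|z\|_\infty\le2\lambda_0+\mu\|z\|_1\le2\lambda_0+2\mu M .$$

We may assume $x>0$. As in HLL, let $J=\{i:|a_i|>x\}$. Then

$$\|z\|_1\le2\|z_J\|_1+2\|a_{J^c}\|_1\le4sx^{1-q}.$$

Suppose that $8s\mu\le(4\lambda_0)^q$ and $x>4\lambda_0$. Then $x\le2\lambda_0+4s\mu x^{1-q}\le2\lambda_0+x/2$, a contradiction.

For (4.1), take $h=\lceil\tau\log(2\chi)\rceil$. Then $\|A\|_2^{2h}\le1/(2\chi)$, so $\Gamma_h\succeq\gamma I$ with $\gamma=1/(2\|\Sigma^{-1}\|_2)$. Take $\psi=\|\Sigma\|_2$ and $\bar S=\|\Sigma\|_2(2+16\tau\lambda^2)$. Lemma A.1, applied to each coordinate, gives $\mathbb P(\max_lS_{ll}>\bar S)\le1/d$. Substituting these values into $2\lambda_0+2\mu M$ proves (4.1). $\square$

## B Supporting Lemmas

**Lemma B.1.** *If $\mathbb EY^4\le3(\mathbb EY^2)^2<\infty$, then*

$$\mathbb E\exp(Y-100Y^2)\le\exp\{\mathbb EY+3(\mathbb EY)^2\}.$$

*Proof.* Let $W=10Y$ and $\sigma^2=\mathbb EW^2$. Write

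$$e^{y/10-y^2}=\cosh(y/10)e^{-y^2}+\varphi(y),\qquad\varphi(y)=\sinh(y/10)e^{-y^2}.$$

The first term is at most $e^{-y^2/2}\le1-y^2/(2+y^2)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{W^2}{2+W^2}\ge\frac{\sigma^2}{2+3\sigma^2},\qquad\mathbb E|W|^3\le\sqrt3\,\sigma^3 .$$

For $y\ne0$ we have $e^{-y^2}\le10\varphi(y)/y\le e^{-y^2/2}$. Hence $|\varphi|\le1/10$ and $|\varphi(y)-y/10|\le|y|^3/10$.

If $\sigma\le1$, the expectation in the lemma is at most $1-\sigma^2/5+\mathbb EY+\sqrt3\sigma^3/10\le1+\mathbb EY$. If $\sigma>1$, it is at most $1-1/5+1/10<e^{-1/12}=\min_xe^{x+3x^2}$. $\square$

**Lemma B.2.** *Let $p_0$ be the standard Gaussian density. For $i=1,2$, let $p_i$ be the centered Gaussian density with covariance*

$$\Sigma_i=\begin{pmatrix}I&F_i\\F_i^{\mathrm T}&I\end{pmatrix},\qquad\|F_i\|_2<1 .$$

*Then $\int p_1p_2/p_0=\det(I-F_1^{\mathrm T}F_2)^{-1}$.*

*Proof.* Since $\Sigma_i^{-1}\succ I/2$, the integral converges. It equals

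$$\{\det\Sigma_1\det(\Sigma_1^{-1}+\Sigma_2^{-1}-I)\det\Sigma_2\}^{-1/2}=\det\{I-(\Sigma_1-I)(\Sigma_2-I)\}^{-1/2}.$$

The last matrix is block diagonal, with blocks $I-F_1F_2^{\mathrm T}$ and $I-F_1^{\mathrm T}F_2$. These have the same positive determinant. $\square$

## References

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *J. Amer. Statist. Assoc.* 118.

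Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. *J. Mach. Learn. Res.* 16. arXiv:1307.0293.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *J. Econometrics* 186.

Krampe, J. and Paparoditis, E. (2020). Statistical estimation of high-dimensional vector autoregressive models. arXiv:2006.05345.

Masini, R., Medeiros, M. and Mendes, E. (2022). Regularized estimation of high-dimensional vector autoregressions with weakly dependent innovations. *J. Time Series Anal.* 43.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

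Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.

Spencer, J. (1977). Balancing games. *J. Combin. Theory Ser. B* 23.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.* 51.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Statist.* 10.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Ziemann, I., Tsiamis, A., Lee, B., Jedra, Y., Matni, N. and Pappas, G. (2023). A tutorial on the non-asymptotic theory of system identification. *IEEE CDC*.
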